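# Distributed SVM via Subspace Intersection: Tight Lower Bounds for Many Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to train hard-margin SVM and $\nu$-SVM on $d$-dimensional points spread over $k$ clients. The saddle point algorithm of Jin, Huang and Li finds a $(1-\epsilon)$-approximation with communication $\tilde O(k(d+\sqrt{d/\epsilon}))$. The known lower bound, $\Omega(k\min\{d,1/\epsilon\})$, stops growing at $\epsilon=1/d$, which is where the second term takes over. We prove that the second term is necessary: both variants require $\Omega\big(k\sqrt{d/(\epsilon\log d)}\big)$ bits whenever $k^{2/3}d^{-5/3}\le\epsilon\le c/(d\log d)$, for a constant $c>0$. In this range the algorithm is optimal in $k$, $d$ and $\epsilon$ simultaneously, up to logarithmic factors. The bound holds for arbitrary randomized protocols with any number of rounds, even if broadcasting is free and the two classes are a constant distance apart. It also gives an $\tilde\Omega(n\sqrt{d/\epsilon})$ time lower bound, on $n=\Theta(d)$ points, for algorithms with nearly linear memory that read fixed, sufficiently large batches of points.

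## 1 Introduction

A support vector machine (SVM) classifies labeled points by a hyperplane of large margin. We consider two variants. Hard-margin SVM asks for the shortest vector between the convex hulls of the two classes. In $\nu$-SVM the hulls are reduced, meaning that no point may receive weight above $\nu$ [6].

When the points are stored at $k$ clients, the main cost of training is often communication. Liu et al. [14] gave a protocol of cost $O(kd/\epsilon)$ for hard-margin SVM. Jin, Huang and Li [11] obtained $\tilde O(k(d+\sqrt{d/\epsilon}))$ for hard-margin SVM and for $\nu$-SVM with constant $\nu$. Their algorithm, Saddle-DSVC, exchanges a few numbers with every client in every iteration. Its centralized version runs in time $\tilde O(nd+n\sqrt{d/\epsilon})$. These bounds treat the normalized distance between the classes as a constant, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

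The lower bound of [14], in the form given in [11], is $\Omega(k\min\{d,1/\epsilon\})$. It meets the upper bound at $\epsilon=\Theta(1/d)$. For smaller $\epsilon$ it does not exclude a cost of $\tilde O(kd)$. Nor does it exclude a cost such as $\tilde O(kd+\sqrt{kd/\epsilon})$, which one might hope to reach by sampling clients. We ask whether the full product $k\sqrt{d/\epsilon}$ is needed.

### 1.1 Our Contributions

We obtain three results.

1. **Hard-Margin SVM:** For $\epsilon\le c/(d\log d)$ and $2\le k\le cd/\log d$, every randomized protocol sends
$$\Omega\left(kd\cdot\min\left\{\frac1{\sqrt{\epsilon d\log d}},\ \Big(\frac d{k\log d}\Big)^{1/3}\right\}\right)$$
bits (Theorem 8). This matches Saddle-DSVC when $\epsilon\ge k^{2/3}d^{-5/3}$. For example, at $k=d^{1/4}$ and $\epsilon=d^{-3/2}$ it raises the lower bound from $d^{5/4}$ to the optimal $d^{3/2}$, up to logarithms. Only the clients' bits are counted, and every message may be seen by everyone.

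2. **$\nu$-SVM:** The same bound holds for every $\nu\ge1.1/\min(n_1,n_2)$, where $n_1,n_2$ are the class sizes. The problem is infeasible below $1/\min(n_1,n_2)$. The result covers the choice $\nu=1/(0.85\min(n_1,n_2))$ used in the experiments of [11].

3. **Running Time:** Suppose an algorithm has $\tilde O(d)$ bits of memory and reads fixed batches of at least $(\epsilon d)^{-3/2}$ points, in an order of its choice. Then it must read $\tilde\Omega(n\sqrt{d/\epsilon})$ entries (Theorem 9). No restriction is placed on its update rule.

The proof has two parts. First, a protocol that solves our instances must discover about $1/\sqrt{\epsilon d\log d}$ orthogonal directions that are close to the data of both classes. Second, each such direction costs $\Omega(kd)$ bits, although it takes only $\tilde O(d)$ bits to write down.

We do not determine the complexity for $\epsilon<k^{2/3}d^{-5/3}$. Some cutoff is unavoidable for our instances, because they have at most $d$ points and can be sent in full with $\tilde O(d^2)$ bits. Whether the exponent $1/3$ can be raised to $1$ is left open.

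### 1.2 Other Related Work

Braverman, Kol, Moran and Saxena [5] showed that two parties need $\tilde\Theta(d\log n)$ bits to learn a halfspace over a domain of size $n$. Vempala, Wang and Woodruff [17] and Ghadiri et al. [9] studied distributed regression and linear programming. Their lower bounds are linear in $d$ per client, apart from a quadratic term that relies on exact or relative-error solutions.

Bounds that grow polynomially with the inverse accuracy or the condition number are known for restricted algorithms. Examples are the round lower bounds of Arjevani and Shamir [1] and the matrix-vector query bounds of [4, 16]. See [12] for the matrix-vector complexity of margin maximization. We take the use of a planted vector from [16], and the use of the small singular values of a square Gaussian matrix from [4].

The closest hard instance is that of Dagan, Kur and Shamir [7]. They used two random subspaces to prove a quadratic lower bound for finding a linear separator with one-way communication. Random subspaces also underlie the lower bound of Klartag and Regev [13].

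Three further ideas are borrowed. Lemma 10 adapts the comparison of internal and external information cost [3]. Exchanging a planted vector with a posterior sample is the Nishimori identity [18]. Lemma 11 uses the Blaschke–Petkantschin change of variables, as do the proofs of the Busemann–Straus–Grinberg inequality [10].

## 2 Formulate Subspace Intersection as SVM

This section defines a random linear algebra problem and reduces it to both SVM variants. Logarithms are natural. We write $P_E$ for the orthogonal projection onto $E$, and $\|\cdot\|$ for the Euclidean or operator norm.

**Definition 1 (Approximate SVM).** The reduced hull of a finite set consists of its convex combinations with all weights at most $\nu$. For classes $\mathcal P,\mathcal Q\subset\mathbb R^d$, let $\mathcal K$ be the Minkowski difference of their reduced hulls. A unit vector $w$ is a *$(1-\epsilon)$-approximation* if
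$$\min_{\delta\in\mathcal K}\langle w,\delta\rangle\ \ge\ (1-\epsilon)\min_{\delta\in\mathcal K}\|\delta\|.$$
Hard-margin SVM is the case $\nu=1$. An instance is *well separated* if its points lie in the unit ball and the two convex hulls are at distance at least $1/2$.

A $(1-\epsilon)$-approximate maximizer of the objective $\min_{\delta\in\mathcal K}\langle w,\delta\rangle-\|w\|^2/2$ used in [11] meets this definition after normalization.

Fix a sufficiently small absolute constant $\phi>0$ with $1/\phi$ an integer. Given integers $k,m\ge1$, put
$$p=km,\qquad N=p/\phi,\qquad q=N-p .$$
The next problem has $k$ clients and one further client, called Bob. It has a real parameter $T\ge T_0$, where $T_0$ is a sufficiently large constant chosen after $\phi$.

**Definition 2 (Subspace Intersection).** Draw the following independently: uniform unit vectors $x\in\mathbb R^N$ and $y\in\mathbb R^p$, a scalar $\varsigma>0$ with $N\varsigma^2\sim\chi^2_q$, and a $p\times N$ matrix $G$ with i.i.d. $\mathcal N(0,1/N)$ entries. Let
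$$A=\varsigma\,yx^{\mathsf T}+(I-yy^{\mathsf T})G,$$
and let $U$ be the row space of $A$. Client $i\le k$ receives the $i$th block $A_i$ of $m$ rows.

Using fresh randomness, draw a uniform $q$-dimensional subspace $V$ containing $x$. Bob receives a matrix $B$ whose rows are a uniform orthonormal basis of $V$. Everyone receives the hint $h=x+\zeta$, where $\zeta\sim\mathcal N(0,\frac TN I)$ is independent. The goal is to output $\hat x$ with $\|\hat x-x\|\le1/2$.

Thus $x\in U\cap V$, and the two dimensions add up to $N$. The law of $\varsigma$ is chosen to make part (a) below exact. We write $o(1)$ for a quantity that vanishes as $N\to\infty$.

**Lemma 3.**

(a) Given $x$, the variables $A,B,h$ are independent. Each of $U,V$ is uniformly distributed. Given $A$, the vector $x$ is uniform on the unit sphere of $U$. Given $B$, it is uniform on the unit sphere of $V$. The law of $(A,B,h,x)$ is unchanged if $A$ or $B$ is multiplied on the left by a fixed orthogonal matrix.

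(b) Let $\xi=\|AA^{\mathsf T}-I\|$. Then $\xi\le3\sqrt\phi$ with probability $1-o(1)$, and $\mathbb E\xi^2\le10\phi$ for large $N$.

(c) Identify $V^\perp$ with $\mathbb R^p$. Then $P_{V^\perp}A^{\mathsf T}=\sqrt\phi\,\Gamma(I-yy^{\mathsf T})$, where $\Gamma$ is a $p\times p$ matrix with i.i.d. $\mathcal N(0,1/p)$ entries, independent of $y$.

We now build the SVM instance. Put $\mu=1/(1000T)$ and $\rho=90N\sqrt{(\log N)/p}$, so that $\rho=\Theta(\sqrt{N\log N})$. The classes are
$$\mathcal P=\big\{\tfrac12(\sigma a,\ \sigma\mu a,\ 1)\big\},\qquad \mathcal Q=\big\{\tfrac12(\sigma b,\ \mu h/\rho,\ 0)\big\},\tag{1}$$
where $a$ ranges over the rows of $A$, $b$ over the rows of $B$, and $\sigma$ over $\pm1$. We pad these points with zeros to any dimension $d\ge2N+1$. Each client can form its own points without communication. The class sizes are $n_1=2p$ and $n_2=2q$.

**Lemma 4.** There is a constant $c_1>0$ with the following property. Suppose $T_0\le T\le N^{1/3}$, $\epsilon\le c_1/(T^2N\log N)$ and $\nu\ge1.1/(2p)$. With probability at least $0.9$, instance (1) is well separated and every $(1-\epsilon)$-approximation $w$ satisfies
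$$\big\|h+(\rho/\mu)\,w^{(2)}-x\big\|\le1/2,$$
where $w^{(2)}$ consists of coordinates $N+1,\dots,2N$ of $w$.

Both lemmas are proved in Appendix A.

## 3 Lower Bounds for Subspace Intersection

**Blackboard Model:** The clients write bits on a public board. The board and the public data determine who writes next, and at the end they determine the output. Local computation is any measurable function. The cost $L$ is the maximum number of bits written. In this section protocols are deterministic, $h$ is public, and the transcript $\Pi$ is padded to exactly $L$ bits.

A *$J$-frame* is a random $N\times J$ matrix $W$ with two properties. Its nonzero columns are orthonormal vectors of $V$. It is a function of $(x,B,h,\Pi)$ and of an independent random seed. In particular, beyond $x$, a frame depends on $A$ only through the transcript.

**Common Directions:** The first step shows that a successful protocol yields a large frame close to $U$.

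**Lemma 5.** Let $T\ge T_0$ and $kT^3\log N\le N$. Suppose a protocol of cost $L\le kNT$ solves Subspace Intersection with probability at least $0.6$. Then for every integer $1\le J\le T$ there is a $J$-frame with
$$\mathbb E\|W\|_F^2\ge \frac J2-\frac{C_1J^2}T,\qquad \mathbb E\|P_{U^\perp}W\|_F^2\le\frac{C_1J^2}T,$$
where $C_1\ge1$ depends only on $\phi$.

The idea is to let each side draw samples from its own posterior for $x$ as the protocol runs. Projecting $x$ onto the spans of these samples gives one approximation in $U$ and one in $V$. Because $p+q=N$, the leading terms of several information inequalities cancel. This forces the two approximations to agree up to mean squared error $O(1/T)$. Their squared length grows gradually from nearly zero to a constant, and the successive increments form the frame. The proof is in Appendix B.

**Cost of a Direction:** The second step supplies the factor $k$.

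**Lemma 6.** There are constants $J_0,c_2>0$ such that the following holds for $J_0\le J\le m$. If a protocol of cost $L$ has a $J$-frame with $\mathbb E\|W\|_F^2\ge0.49J$ and $\mathbb E\|P_{U^\perp}W\|_F^2\le\phi^2J$, then $L\ge c_2kNJ$.

Since $A^{\mathsf T}A\approx P_U$, the sum $\sum_iA_i^{\mathsf T}A_iW$ is close to the known matrix $W$. Its terms are conditionally independent, so their variances add, and the individual terms must be nearly known too. A union bound shows that these terms have approximate rank $\Omega(J)$ on average. Each unit of rank costs $\Omega(N)$ bits. The proof is in Appendix C.

**Theorem 7.** Let $T\ge T_0$ and $kT^3\log N\le N$. Every protocol that solves Subspace Intersection with probability at least $0.6$ has cost $\Omega(kNT)$.

*Proof.* We may assume $L\le kNT$. Take $J=\lfloor\phi^2T/C_1\rfloor$. For large $T_0$ we have $J_0\le J\le T\le m$, since $m=\phi N/k\ge\phi T^3$. The frame from Lemma 5 then satisfies the hypotheses of Lemma 6. ∎

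## 4 Distributed SVM

**Server and Clients Model:** In [11] the clients talk to a server that has no input. Once its random bits are made public, the server's messages are determined by the clients' earlier messages. So it suffices to write the clients' messages on a blackboard, and blackboard lower bounds apply.

**Communication Complexity:** Our main result follows.

**Theorem 8.** There is a constant $c>0$ with the following property. Let $2\le k\le cd/\log d$ and $0<\epsilon\le c/(d\log d)$. Consider a randomized blackboard protocol for $k$ clients that outputs a $(1-\epsilon)$-approximation with probability at least $2/3$ on every well-separated instance of at most $d$ points in $\mathbb R^d$. Its cost is
$$\Omega\left(kd\cdot\min\left\{(\epsilon d\log d)^{-1/2},\ \big(d/(k\log d)\big)^{1/3}\right\}\right).$$
This holds for hard-margin SVM and for $\nu$-SVM with any $\nu\ge1.1/\min(n_1,n_2)$. In particular, the cost is $\Omega\big(k\sqrt{d/(\epsilon\log d)}\big)$ when $\epsilon\ge k^{2/3}d^{-5/3}$.

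*Proof.* Use Definition 2 with $k-1$ clients and Bob, and with $m=\lfloor\phi(d-1)/(2(k-1))\rfloor$. Then $N=\Theta(d)$ and $2N+1\le d$. Let $T$ be a small constant times the minimum in the statement. This gives $kT^3\log N\le N$ and $\epsilon\le c_1/(T^2N\log N)$. Taking $c$ small gives $T\ge T_0$.

Run the protocol on instance (1), extending it arbitrarily to inputs outside its promise. By Lemma 4 this solves Subspace Intersection with probability at least $0.9\cdot\frac23=0.6$. Fix the protocol's random bits so that this probability is preserved, and apply Theorem 7. ∎

The theorem also holds for inputs with $O(\log d)$-bit coordinates. Rounding to precision $d^{-10}$ changes every margin by $O(d^{-9})$, while Lemma 4 tolerates an error of at least $d^{-2}$. Halving $T$ absorbs the change.

**Running Time:** A *batch algorithm* receives its points in fixed read-only batches of $b$ points. In each step it chooses a batch based on its memory, reads the batch, and updates its memory arbitrarily. It keeps $M$ bits between steps and has free access to random bits. Its final memory determines its output.

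**Theorem 9.** Let $\epsilon\le c/(d\log d)$, and let $b$ be even with $(\epsilon d)^{-3/2}\le b\le cd$, for a small constant $c>0$. A batch algorithm with the approximation guarantee of Theorem 8 reads
$$\Omega\left(\frac dM\cdot n\sqrt{\frac d{\epsilon\log d}}\right)$$
entries in the worst case, on instances with $n=\Theta(d)$ points.

*Proof.* Take $m=b/2$ and $k=\lfloor\phi(d-1)/b\rfloor$. Let $T$ be a small constant times $(\epsilon d\log d)^{-1/2}$. The hypotheses of Lemma 4 and Theorem 7 hold. Each of the first $k$ clients owns one batch of (1), and Bob owns the remaining batches. The owner of the requested batch simulates a step and writes the new memory on the board. So there are $\Omega(kNT/M)$ steps. Each reads $bd$ entries, and $kb=\Theta(n)$. ∎

For $M=\tilde O(d)$ this is the second term of the running time in [11]. The access models differ, since the algorithm of [11] reads one feature at a time.

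## Appendix A. Details for the Reduction

We use the following standard facts [2, 8, 15].

**(F1)** Let $X$ be an $a\times b$ matrix, $a\ge b$, with i.i.d. $\mathcal N(0,1/a)$ entries.

- With probability at least $1-2e^{-at^2/2}$, all its singular values are within $\sqrt{b/a}+t$ of $1$.
- If $a\ge b+2$, then $\mathbb E\operatorname{tr}(X^{\mathsf T}X)^{-1}=ab/(a-b-1)$.
- A function of $X$ that is 1-Lipschitz in Frobenius norm exceeds its median by at least $t>0$ with probability at most $e^{-at^2/2}$.

**(F2)** For a uniform unit vector $u\in\mathbb R^j$, a fixed unit vector $v$ and $t>0$, we have $\Pr[\langle u,v\rangle\ge t]\le e^{-jt^2/2}$. The Gram matrix of $r\le j$ independent copies of $u$ has density proportional to $\det^{(j-r-1)/2}$.

**(F3)** For probability measures $P,Q$, we have $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

*Proof of Lemma 3.* (a) Consider the measure on pairs $(A,z)\in\mathbb R^{p\times N}\times\mathbb R^p$ with density
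$$\exp\big(-N\|A\|_F^2/2-\|A^{\mathsf T}z\|^2/2\big),$$
and put $y=z/\|z\|$ and $x=A^{\mathsf T}z/\|A^{\mathsf T}z\|$. Integrating out $\|z\|$ leaves the Gaussian weight of $A$ times $\|A^{\mathsf T}y\|^{-p}$, up to a constant.

For fixed $y$, the Gaussian weight makes $A^{\mathsf T}y$ and $(I-yy^{\mathsf T})A$ independent. The extra factor only changes the law of $N\|A^{\mathsf T}y\|^2$ from $\chi_N^2$ to $\chi^2_q$. So the measure is finite, and after normalization it gives the law in Definition 2.

In this description, $A^{\mathsf T}z$ is a standard Gaussian vector of $U$ given $A$. The density is invariant under $(A,z)\mapsto(OAO',Oz)$ for orthogonal $O,O'$. This proves the claims about $A$. The remaining claims are immediate from the definition.

(b) Use an orthonormal basis of $\mathbb R^p$ starting with $y$. Then $A$ is distributed as a copy of $G$ whose first row is rescaled to length $\varsigma$. With probability $1-o(1)$, the squared scaling factor lies in $[1-2\phi,1]$ and the singular values of that copy lie within $1.1\sqrt\phi$ of $1$. Then $\xi\le3\sqrt\phi$. Since $\|A\|\le\varsigma+\|G\|$, we have $\mathbb E\xi^4=O(1)$, so the remaining event contributes $o(1)$ to $\mathbb E\xi^2$.

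(c) We have $P_{V^\perp}x=0$, and $G$ is independent of $(V,y)$. Take $\Gamma=\phi^{-1/2}P_{V^\perp}G^{\mathsf T}$. ∎

*Proof of Lemma 4.* With probability $1-o(1)$ we have $\xi\le3\sqrt\phi$ and $\|h\|^2\le2T$. Then all points lie in the unit ball, and the last coordinate separates the classes by $1/2$.

Every element of $\mathcal K$ has the form
$$\delta(u,v)=\tfrac12\big((u-v)/\rho,\ \mu(u-h)/\rho,\ 1\big),\qquad u\in U,\ v\in V .$$
Let $(u^*,v^*)$ minimize $\|u-v\|^2+\mu^2\|u-h\|^2$ over $U\times V$, and put $\delta^*=\delta(u^*,v^*)$.

*Step 1: $u^*$ is close to $x$.* Let $D=P_UP_{V^\perp}P_U$, viewed as an operator on $U$. Then $v^*=P_Vu^*$ and $u^*=\mu^2(\mu^2+D)^{-1}P_Uh$. Since $Dx=0$,
$$\mathbb E_\zeta\|u^*-x\|^2\le\frac TN\operatorname{tr}\big(\mu^2(\mu^2+D)^{-1}\big).$$

Let $j=\lceil\mu N\rceil+1$. Let $X$ be the restriction of $\Gamma$ to a $(p-j)$-dimensional subspace of $y^\perp$ chosen as a function of $y$. Suppose $\xi\le1$. For $z$ in that subspace and $u=A^{\mathsf T}z$, Lemma 3(c) gives $\langle u,Du\rangle=\phi\|Xz\|^2$, while $\|u\|^2\le2\|z\|^2$.

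By the min-max principle, the $p-j$ largest eigenvalues of $D$ are at least $\phi/2$ times the corresponding eigenvalues of $X^{\mathsf T}X$. So the trace above is at most
$$j+(2\mu^2/\phi)\operatorname{tr}(X^{\mathsf T}X)^{-1}.$$
By (F1) this has mean at most $j+2\phi\mu N\le3\mu N$. As $3\mu T=0.003$, Markov's inequality gives $\|u^*-x\|\le1/4$ with probability at least $0.95-o(1)$.

*Step 2: $\delta^*\in\mathcal K$.* Write $u^*=A^{\mathsf T}z$ and $v^*=B^{\mathsf T}z'$. On the events above, $\|z\|,\|z'\|\le3$. By Lemma 3(a), both vectors have uniformly random directions. By (F2), except with probability $o(1)$, all their entries are then at most $9\sqrt{(\log N)/p}=\rho/(10N)$ in absolute value.

Give the two points from row $l$ of $A$ the weights $\frac1{2p}\pm\frac{z_l}{2\rho}$. Give those from row $l$ of $B$ the weights $\frac1{2q}\pm\frac{z'_l}{2\rho}$. These weights lie in $[0,1.1/(2p)]$, sum to one in each class, and produce $\delta^*$. Hence $\delta^*$ is the shortest vector of $\mathcal K$.

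*Step 3: decoding.* A $(1-\epsilon)$-approximation has $\langle w,\delta^*\rangle\ge(1-\epsilon)\|\delta^*\|$. So it is within $\sqrt{2\epsilon}$ of $\delta^*/\|\delta^*\|$. Comparing $(u^*,v^*)$ with $(0,0)$ gives $\|u^*-h\|\le\sqrt{2T}$ and $1\le2\|\delta^*\|\le1+\rho^{-2}$. Therefore
$$\big\|h+(\rho/\mu)w^{(2)}-u^*\big\|\le(\rho/\mu)\sqrt{2\epsilon}+\sqrt{2T}\rho^{-2}\le1/4$$
whenever $\epsilon\le\mu^2/(100\rho^2)$. This threshold has the form $c_1/(T^2N\log N)$. ∎

## Appendix B. Proof of Lemma 5

Constants in this appendix may depend on $\phi$. Put $\Delta=N/T$. Let $r$ be the largest multiple of $J+1$ that is at most $N/(T\log N)$. The hypotheses give $N/(T\log N)\ge T^2\ge J+1$, so $r\ge N/(2T\log N)$. They also give
$$L/r\le2\Delta,\qquad r\log N+r\log(L+1)=O(\Delta),\qquad 8r\le p .$$
The Gaussian channel bound gives $I(x;h)\le\frac N2\log(1+1/T)\le\Delta/2$. Conditioning on $A$ or on $B$ cannot increase this quantity, by Lemma 3(a). Write $\sigma_E$ for the uniform measure on the unit sphere of a subspace $E$, and $\sigma$ for $\sigma_{\mathbb R^N}$.

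### B.1 Stopping Times and Posterior Samples

Let $\Pi_t$ be the first $t$ bits of $\Pi$. Let $f_t$ be the density, with respect to $\sigma_V$, of the law of $x$ given $(B,h,\Pi_t)$. Put $\Lambda_t=\log f_t(x)$. For every nonnegative function $g$ determined by $(B,h,\Pi_t)$,
$$\mathbb E\big[e^{-\Lambda_t}g(x)\mid B,h,\Pi_t\big]\le\int g\,d\sigma_V.\tag{2}$$

A ball of radius $1/2$ meets the unit sphere inside a cap of angular radius $\pi/6$. By (F2) it has $\sigma_V$-measure at most $e^{-3q/8}$. By (2), the probability that the protocol succeeds while $\Lambda_L<N/8$ is at most $e^{N/8-3q/8}=o(1)$. Hence
$$\mathcal E=\{\Lambda_L\ge N/8\}$$
has probability at least $1/2$.

For $1\le s\le r$, let $\lambda_s=sN/(8r)$. Let $\tau_s$ be the first $t$ with $\Lambda_t\ge\lambda_s$, or $L$ if there is none.

We next bound the overshoot. By Bayes' rule, $\Lambda_{t+1}-\Lambda_t\le\ell_t$, where $e^{-\ell_t}$ is the probability of the observed bit given $(B,h,\Pi_t)$. Since $\mathbb Ee^{\ell_t}\le2$, we have $\mathbb E\max_t\ell_t\le\log(2L)$. Also $\mathbb E\Lambda_0^+\le I(x;h\mid B)+1$ by (2). So $Z=\Lambda_0^++\max_t\ell_t$ satisfies
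$$\mathbb EZ=O(\Delta),\qquad \Lambda_{\tau_s}\le\lambda_s+Z\ \text{ always},\qquad\Lambda_{\tau_s}\ge\lambda_s\ \text{ on }\mathcal E.\tag{3}$$

Let $\mathcal F_s=(h,\tau_1,\dots,\tau_s,\Pi_{\tau_s})$. It determines all earlier $\mathcal F_{s'}$. Given $x$ and $\mathcal F_s$, the matrices $A$ and $B$ are independent. To see this, fix $x$ and $h$. The event that $\Pi$ has a given prefix is a condition on $A$ intersected with a condition on $B$. Given that prefix, the stopping decisions made along it depend only on $B$.

Using independent random seeds, draw for each $s$
$$x_s^A\sim\mathrm{Law}(x\mid A,\mathcal F_s),\qquad x_s^B\sim\mathrm{Law}(x\mid B,\mathcal F_s).$$
These samples belong to the analysis and are never communicated. Let $U_s\subset U$ be the span of $x^A_{<s}=(x_1^A,\dots,x_{s-1}^A)$, and let $V_s\subset V$ be the span of $x^B_{<s}$. Define
$$\psi^U_s=-\log\operatorname{dist}(x,U_s)^2,\qquad\psi^V_s=-\log\operatorname{dist}(x,V_s)^2,\qquad\psi_s=-\log\operatorname{dist}(x,U_s+V_s)^2 .$$
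Then $\psi_s\ge\max(\psi^U_s,\psi^V_s)\ge0$.

### B.2 Three Inequalities

**Lemma 10.** For every $s$,
$$I(x;\mathcal F_s\mid A)+I(x;\mathcal F_s\mid B)\le I(x;\mathcal F_s)+O(\Delta).$$

*Proof.* Reveal $\mathcal F_s$ in steps, starting with $h$. For $t=0,\dots,L$, reveal a marker listing the indices $s'\le s$ with $\tau_{s'}=t$. Then reveal bit $t+1$ if $\tau_s>t$, and a blank otherwise. Expand all three mutual informations by the chain rule.

The hint contributes at most $\Delta$ to the left side. The markers together contribute at most $2H(\tau_1,\dots,\tau_s)=O(\Delta)$.

Now fix a history $\mathcal H$ after which one of the first $k$ clients writes a bit $\omega$. Then $I(x;\omega\mid A,\mathcal H)=0$. As above, $A$ and $B$ are independent given $(x,\mathcal H)$, so
$$I(x;\omega\mid B,\mathcal H)\le I(x,B;\omega\mid\mathcal H)=I(x;\omega\mid\mathcal H).$$
Bob's bits are symmetric. So each bit contributes no more to the left side than to the right. ∎

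**Lemma 11.** We have
$$\sum_{s=1}^r I(x;\mathcal F_s,x^A_{<s})\le I(A;\mathcal F_r)+\sum_{s=1}^r\Big(I(x;\mathcal F_s\mid A)+\frac q2\,\mathbb E\psi^U_s\Big).$$
The same holds with $(B,V,p)$ in place of $(A,U,q)$.

*Proof.* Let $X=(x_1^A,\dots,x_r^A)$. Define a reference law for $(A,X)$ by drawing $A$ from its prior and $X$ from $\sigma_U^{\otimes r}$. By the chain rule and Lemma 3(a), the expected divergence of $\mathrm{Law}(A,X\mid\mathcal F_r)$ from this reference is
$$I(A;\mathcal F_r)+\sum_sI(x;\mathcal F_s\mid A).$$
By data processing, this bounds $\mathbb E\,\mathrm{KL}(\mathrm{Law}(X\mid\mathcal F_r)\,\|\,Q)$, where $Q$ is the reference law of $X$.

Both $Q$ and $\sigma^{\otimes r}$ are rotation invariant, so each is determined by the law of the Gram matrix. By (F2) in dimensions $p$ and $N$,
$$\frac{dQ}{d\sigma^{\otimes r}}=\kappa\,\det(\mathrm{Gram}\,X)^{-q/2}=\kappa\prod_s\operatorname{dist}(x_s^A,U_s)^{-q}.$$
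The constant $\kappa$ is at most $1$, because the determinant is at most $1$. Hence
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\mathcal F_r)\,\|\,\sigma^{\otimes r}\big)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\mathcal F_r)\,\|\,Q\big)+\frac q2\sum_s\mathbb E\big[-\log\operatorname{dist}(x_s^A,U_s)^2\big].$$

Each $x_s^A$ has law $\sigma$. So the left side equals $\sum_sI(x_s^A;\mathcal F_r,x^A_{<s})$, which is at least $\sum_sI(x_s^A;\mathcal F_s,x^A_{<s})$.

Finally, given $(A,\mathcal F_s)$, the vectors $x$ and $x_s^A$ have the same law, and each is independent of $x^A_{<s}$. So $(x_s^A,\mathcal F_s,x^A_{<s})$ has the law of $(x,\mathcal F_s,x^A_{<s})$. Substituting $x$ for $x_s^A$ in the $s$th terms proves the claim. The proof for $B$ is identical. ∎

**Lemma 12.** Let $4r\le j\le N$, and let $E\subset\mathbb R^j$ have dimension at most $2r$. A uniform unit vector $u\in\mathbb R^j$ satisfies $\mathbb E\operatorname{dist}(u,E)^{-(j-4r)}\le N^r$.

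*Proof.* We may enlarge $E$ to dimension $2r$. Then $\operatorname{dist}(u,E)^2\sim\mathrm{Beta}(j/2-r,r)$. The moment is the ratio of beta functions
$$\frac{\mathrm B(r,r)}{\mathrm B(j/2-r,r)}=\prod_{l=0}^{r-1}\frac{j/2-r+l}{r+l}\le N^r.\qquad∎$$

### B.3 The Two Sides Agree

Put $Y_s=\Lambda_{\tau_s}-\frac{q-4r}2\psi_s^V$. Fix possible values $t_1,\dots,t_s$ of $\tau_1,\dots,\tau_s$. On the event that they occur, $V_s$ coincides with a subspace determined by $(B,h,\Pi_{t_s})$ and the seeds. Apply (2) and Lemma 12, and sum over the possible values. This gives
$$\mathbb Ee^{-Y_s}\le(L+1)^rN^r=e^{O(\Delta)}.$$
By Jensen's inequality, and then by (3),
$$\mathbb E\max(-Y_s,0)=O(\Delta),\qquad\mathbb E\psi_s^V=O(1).\tag{4}$$

Applying (F3) and Lemma 12 inside $U$ gives $\frac{p-4r}2\mathbb E\psi_s^U\le I(x;\mathcal F_s\mid A)+r\log N<\infty$. With Lemma 11, this shows that the quantities subtracted below are finite.

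A bar will denote expectation averaged over $s=1,\dots,r$. Let $I_0,I_A,I_B,K_A,K_B$ be the averages over $s$ of, respectively,
$$I(x;\mathcal F_s),\quad I(x;\mathcal F_s\mid A),\quad I(x;\mathcal F_s\mid B),\quad I(x;\mathcal F_s,x^A_{<s}),\quad I(x;\mathcal F_s,x^B_{<s}).$$
Both $I(A;\mathcal F_r)$ and $I(B;\mathcal F_r)$ are at most $L+O(\Delta)$. Since $L/r\le2\Delta$, Lemmas 10 and 11 give
$$I_A+I_B\le I_0+O(\Delta),\qquad K_A\le I_A+\tfrac q2\bar\psi^U+O(\Delta),\qquad K_B\le I_B+\tfrac p2\bar\psi^V+O(\Delta).\tag{5}$$

The lists $x^A_{<s}$ and $x^B_{<s}$ are independent given $(x,\mathcal F_s)$. So the information they jointly give about $x$, conditional on $\mathcal F_s$, is at most the sum of what they give separately. Combining this with (F3) and Lemma 12 in $\mathbb R^N$, and then using (5),
$$\tfrac{N-4r}2\,\bar\psi\ \le\ K_A+K_B-I_0+r\log N\ \le\ \tfrac q2\bar\psi^U+\tfrac p2\bar\psi^V+O(\Delta).$$
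Because $p+q=N$, this rearranges to
$$\tfrac q2(\bar\psi-\bar\psi^U)+\tfrac{p-4r}2(\bar\psi-\bar\psi^V)\le2r\bar\psi^V+O(\Delta)=O(\Delta).$$
Both differences are nonnegative, so
$$\bar\psi-\bar\psi^U=O(1/T),\qquad\bar\psi-\bar\psi^V=O(1/T).\tag{6}$$

We also need $\psi_s^V$ to follow $\Lambda_{\tau_s}$. From (4), (5), (6) and $I_0\le K_A$,
$$I_B\le K_A-I_A+O(\Delta)\le\tfrac q2\bar\psi^U+O(\Delta)\le\tfrac{q-4r}2\bar\psi^V+O(\Delta).$$
The function $f_{\tau_s}$ is a probability density determined by $(B,\mathcal F_s)$. So (F3) gives $\mathbb E\Lambda_{\tau_s}\le I(x;\mathcal F_s\mid B)$. Hence $\bar Y\le O(\Delta)$, and by (4),
$$\overline{|Y|}=O(\Delta).\tag{7}$$

### B.4 Constructing the Frame

Let $v_s=P_{V_s}x$. By the Pythagorean theorem,
$$\|P_{U_s+V_s}x-v_s\|^2=e^{-\psi^V_s}-e^{-\psi_s}\le\psi_s-\psi^V_s .$$
The analogous bound holds for $P_{U_s}x$, which lies in $U$. Hence
$$\operatorname{dist}(v_s,U)^2\le2(\psi_s-\psi_s^V)+2(\psi_s-\psi_s^U).$$

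Put $\theta_s=2\lambda_s/(q-4r)$. Then $\theta_s=(s/r)\theta_r$ with $\theta_r\in[1/4,1/2]$. Define
$$\eta_s=\operatorname{dist}(v_s,U)^2+\mathbf 1_{\mathcal E}\,|\psi_s^V-\theta_s|.$$
By (3), (6) and (7), $\bar\eta=O(1/T)$. The set $\{1,\dots,r\}$ is partitioned into progressions $s_0<\dots<s_J$ of common difference $r/(J+1)$. Fix one for which $\sum_j\mathbb E\eta_{s_j}=O(J/T)$.

The subspaces $V_s$ are nested, so the increments $u_j=v_{s_j}-v_{s_{j-1}}$ are pairwise orthogonal. Also $\|v_s\|^2=1-e^{-\psi^V_s}$. On $\mathcal E$ this gives
$$\|u_j\|^2\ge e^{-\theta_{s_{j-1}}}-e^{-\theta_{s_j}}-\eta_{s_{j-1}}-\eta_{s_j}\ge\frac1{16J}-\eta_{s_{j-1}}-\eta_{s_j}.$$

Let column $j$ of $W$ be $u_j/\|u_j\|$ if $\|u_j\|^2\ge1/(32J)$, and zero otherwise. This matrix is determined by $(x,B,h,\Pi)$ and the seeds, so it is a $J$-frame.

On $\mathcal E$ it has at most $64J\sum_j\eta_{s_j}$ zero columns. Since $\Pr[\mathcal E]\ge1/2$, we get $\mathbb E\|W\|_F^2\ge J/2-O(J^2/T)$. On every outcome, $\|P_{U^\perp}W\|_F^2\le128J\sum_j\eta_{s_j}$, which has mean $O(J^2/T)$. ∎

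## Appendix C. Proof of Lemma 6

We first show that many near-null vectors of a Gaussian matrix cannot have low rank on all blocks.

**Lemma 13.** Write $\mathbb R^p=\bigoplus_{i=1}^k\mathbb R^m$, and let $R$ be an integer with $k\le R\le p/16$. With probability $1-o(1)$, the matrix $\Gamma$ of Lemma 3 has the following property. For all subspaces $E_i\subset\mathbb R^m$ with $\sum_i\dim E_i\le R$, every subspace $F\subset\bigoplus_iE_i$ on which $\|\Gamma f\|\le\|f\|/10$ has $\dim F\le200R/k$.

*Proof.* Represent $\bigoplus_iE_i$ as the range of a block-diagonal isometry. There are at most $\binom{R+k}k\le4^R$ choices of the dimensions. The isometries from $\mathbb R^j$ to $\mathbb R^m$ contain a $1/30$-net in operator norm of size at most $61^{mj}$, by the usual volume bound. So there is a family of at most $4^R61^{mR}\le e^{6mR}$ block-diagonal isometries that approximates all of them within $1/30$.

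Assume $\|\Gamma\|\le3$, which holds with probability $1-o(1)$. If the property fails, then for some isometry $\iota$ in the family, $\Gamma\iota$ has more than $200R/k$ singular values at most $1/10+3/30=1/5$.

For fixed $\iota$, the matrix $X=\Gamma\iota$ is Gaussian with $p$ rows and at most $p/16$ columns. In terms of its singular values $s_l(X)$, define
$$g(X)=\Big(\sum_l\max\big(\tfrac12-s_l(X),0\big)^2\Big)^{1/2}.$$
The vector of singular values is 1-Lipschitz in Frobenius norm, and so is $g$. By (F1) its median is zero, and
$$\Pr\Big[g(X)\ge0.3\sqrt{200R/k}\Big]\le e^{-9mR}.$$
A union bound leaves probability at most $e^{-3mR}\le e^{-3p}$. ∎

*Proof of Lemma 6.* In this proof, the constants in $O(\cdot)$ do not depend on $\phi$. Taking $J_0$ large makes $N$ large.

*Step 1: conditional independence.* Split $y$ and $G$ into blocks $y_i$ and $G_i$, and put $g_i=A_i^{\mathsf T}y_i/\|y_i\|$. Choose, as a function of $y_i$, an $(m-1)\times m$ matrix $O_i$ whose rows are an orthonormal basis of $y_i^\perp$. Let $H_i=O_iA_i=O_iG_i$. Then
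$$S_i:=A_i^{\mathsf T}A_i=g_ig_i^{\mathsf T}+H_i^{\mathsf T}H_i .$$

Let $\mathcal G_0$ consist of $x,y,\varsigma,g_1,\dots,g_k,B,h$ and the seed of the frame. It depends on $G$ only through the vectors $G_i^{\mathsf T}y_i$. So, given $\mathcal G_0$, the $H_i$ are independent matrices with i.i.d. $\mathcal N(0,1/N)$ entries, and $H_i$ determines $A_i$.

Let $\mathcal G=(\mathcal G_0,\Pi)$, which determines $W$. A transcript imposes a separate condition on each client. So the $H_i$ remain independent given $\mathcal G$. Let $D_i$ be the divergence of $\mathrm{Law}(H_i\mid\mathcal G)$ from the Gaussian law. Then
$$\sum_i\mathbb ED_i=I(H_1,\dots,H_k;\Pi\mid\mathcal G_0)\le L .$$

Put $\bar S_i=\mathbb E[S_i\mid\mathcal G]$. Let $Q_i$ project onto its eigenvectors with eigenvalue above $4\phi$, and let $R_i=\operatorname{rank}Q_i$.

Suppose $\mathbb E[H_i^{\mathsf T}H_i\mid\mathcal G]$ has $j$ eigenvalues above $4\phi$, with spectral projection $P$. Under the Gaussian law, $N\|H_iP\|_F^2\sim\chi^2_{(m-1)j}$. Applying (F3) to $\frac N4\|H_iP\|_F^2$ gives
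$$D_i\ge\phi Nj-\tfrac12mj\ge\tfrac12\phi Nj .$$
The term $g_ig_i^{\mathsf T}$ adds at most one large eigenvalue. Hence
$$\mathbb E\sum_iR_i\le k+\frac{2L}{\phi N}.\tag{8}$$

*Step 2: each client's response is nearly of low rank.* Let $S=\sum_iS_i=A^{\mathsf T}A$. Since $\|S-P_U\|=\xi$,
$$\mathbb E\|SW-W\|_F^2\le J\,\mathbb E\xi^2+\phi^2J\le11\phi J .$$
Conditional variances add, and the conditional mean is the best predictor based on $\mathcal G$. So
$$\sum_i\mathbb E\|(S_i-\bar S_i)W\|_F^2=\mathbb E\big\|SW-\mathbb E[SW\mid\mathcal G]\big\|_F^2\le11\phi J .$$
By the definition of $Q_i$,
$$\sum_i\mathbb E\|(I-Q_i)\bar S_iW\|_F^2\le4\phi\,\mathbb E\operatorname{tr}(W^{\mathsf T}SW)\le5\phi J .$$
The matrices $Z_i=Q_i\bar S_iW$ therefore have rank at most $R_i$ and satisfy
$$\sum_i\mathbb E\|S_iW-Z_i\|_F^2\le32\phi J.\tag{9}$$

*Step 3: the ranks must be large.* Put $R=\lceil20(k+2L/(\phi N))\rceil$. We claim that $R\ge kJ/2000$. This is clear if $R>p/16$, because $p\ge kJ$. So assume $R\le p/16$.

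Since $\|W\|_F^2\le J$ and its mean is at least $0.49J$, the frame has at least $J/4$ nonzero columns with probability at least $0.32$. By Markov's inequality, (8) and (9), each of the following fails with probability at most $0.05$:
$$\sum_iR_i\le R,\qquad\sum_i\|S_iW-Z_i\|_F^2\le640\phi J,\qquad\|P_{U^\perp}W\|_F^2\le20\phi^2J .$$
So we can fix an outcome with all four properties on which, in addition, $\xi\le3\sqrt\phi$, $\|\Gamma\|\le3$, and the conclusion of Lemma 13 holds.

Let $Y$ be the $p\times J$ matrix with blocks $Y_i=A_iZ_i$, and let $Y^*=(AA^{\mathsf T})^{-1}AW$. We have $\|Y^*-AW\|_F=O(\sqrt{\phi J})$ and
$$A_iW-Y_i=(I-A_iA_i^{\mathsf T})A_iW+A_i(S_iW-Z_i).$$
Since $\|I-A_iA_i^{\mathsf T}\|\le\xi$, it follows that $\|Y-Y^*\|_F=O(\sqrt{\phi J})$.

Now $A^{\mathsf T}Y^*=W-P_{U^\perp}W$, and the columns of $W$ lie in $V$. With $\Gamma'=\Gamma(I-yy^{\mathsf T})$, Lemma 3(c) gives
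$$\|\Gamma'Y^*\|_F=\phi^{-1/2}\|P_{V^\perp}P_{U^\perp}W\|_F\le\sqrt{20\phi J}.$$
Hence
$$\|\Gamma'Y\|_F^2+\|A^{\mathsf T}Y-W\|_F^2=O(\phi J).$$

Consider the quadratic form $z\mapsto\|\Gamma'Yz\|^2+\|(A^{\mathsf T}Y-W)z\|^2$ on vectors supported on the nonzero columns of $W$. This space has dimension at least $J/4$, and the form has trace $O(\phi J)$. So the form is $O(\phi)\|z\|^2$ on a subspace of dimension at least $J/8$.

On that subspace $\|Wz\|=\|z\|$. Since $\phi$ is a sufficiently small absolute constant, we get $\|Yz\|\ge\|z\|/2$ and $\|\Gamma'Yz\|\le\|Yz\|/10$.

Let $F$ be the image of that subspace under $Y$, intersected with $y^\perp$. Then $\dim F\ge J/8-1$, and $\|\Gamma f\|\le\|f\|/10$ on $F$. Moreover, $F$ lies in the direct sum of the column spaces of the $Y_i$, whose dimensions add up to at most $R$. Lemma 13 gives $J/8-1\le200R/k$. This proves the claim for $J\ge40$.

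Finally, $R\le21k+40L/(\phi N)$. For $J\ge84000$, the claim therefore gives $L\ge\phi\,kNJ/160000$. ∎
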